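# A Size-Independent $k^{-2+o(1)}$ Rate for the Preconditioned ADMM on Anisotropic $L^1$-TV Denoising with Smoothed Impulse Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $L^1$-TV denoising problem is neither smooth nor strongly convex. Nevertheless, Bredies and Sun observed that the error of the preconditioned alternating direction method of multipliers (ADMM) decays roughly like $1/k^2$ on it. We prove this law, up to logarithms, for the anisotropic total variation with a rational regularization parameter. The pixel values are assumed to be independent, with densities that are bounded above, and bounded below near black and white. An example is an arbitrary image subjected to salt-and-pepper noise and then to a uniform jitter of arbitrarily small amplitude. For every step size and every feasible preconditioner with exponentially decaying entries, the expected primal-dual gap per pixel of the last iterate lies between $c/k^2$ and $C(\log k)^a/k^2$. The constants depend neither on the clean image nor on its size. Without the jitter, the gap can be of order $1/k$ or larger. The main tool is an exponential decay theorem for ground states of the planar random field Ising model with rational coupling and independent, uniformly non-degenerate $\pm1$ fields that need not be identically distributed.

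**Keywords** Alternating direction method of multipliers · Total variation · Last-iterate convergence rate · Smoothed analysis · Random field Ising model

**Mathematics Subject Classification** 65K10 · 90C25 · 94A08 · 82B44

## 1 Introduction

The alternating direction method of multipliers is a standard solver for non-smooth problems in imaging. It converges for every step size [2], but each iteration requires a linear solve. Bredies and Sun [1] showed that a few sweeps of a symmetric splitting method may replace this solve without any error control.

For problems without smoothness or strong convexity, the worst-case behaviour of such methods is well understood. The objective error of the last iterate is $o(k^{-1/2})$, and this is essentially sharp [4]. Averaging [3] or anchoring [5] gives $\mathcal O(1/k)$, which no first-order method can improve uniformly in the dimension [6]. Experiments show something different. For $L^1$-TV denoising of an image with salt-and-pepper noise, a rate of about $1/k^2$ is reported in [1, Section 6.2] for the plain iteration, with the comment that no theory accounts for it.

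In this paper, we prove such a rate for the anisotropic total variation with rational parameter. For an image with $N$ pixels that follows the smoothed impulse noise model (2.3), the primal-dual gap $\mathfrak G$ of the $k$-th iterate satisfies

$$\frac{c}{k^2}\ \le\ \frac1N\,\mathbb E\,\mathfrak G(u^k,\lambda^k)\ \le\ \frac{C(\log k)^a}{k^2},\qquad k\ge2,$$

with constants independent of $N$. The upper bound also applies to the energy error. The result covers exact ADMM and any number of symmetric red-black Gauss–Seidel sweeps, with any step size and without averaging, restarts or momentum. The constant $C$ is not explicit. The isotropic total variation, which is used in the experiments of [1], is not covered.

The exponent has a simple origin. If two nearby grey values differ by $\delta$, the multiplier may drift for about $1/\delta$ iterations and cause an error of order $\delta$ meanwhile. At time $k$, this affects a fraction of order $1/k$ of the pixels, each with an error of order $1/k$. The work lies in showing that these slow regions stay local and that there are no slow collective modes.

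Several lines of earlier research are related to this. On a fixed polyhedral problem, ADMM eventually converges linearly, possibly after long phases of constant drift [7, 8]. The role of near-degeneracy in the slow phase of primal-dual methods is analyzed in [9]. Restarted primal-dual methods have complexity bounds for totally unimodular [10] and random [11] linear programs, but these grow polynomially with the dimension. Our perturbation model is in the spirit of smoothed analysis [12]. We use the classical reduction of $L^1$-TV to binary problems [13, 14], the description of all minimum cuts by a residual graph [15], and exponential weights in the manner of Agmon [24].

The binary problems are ground state problems of the random field Ising model. In the plane, disorder removes the influence of the boundary [16]. For identically distributed Gaussian fields, a power law was proved in [17] and exponential decay in [18, 19]. For two-valued fields, exponential decay is known at strong disorder or high temperature [20]. Slow decay rates for Gaussian systems without translation invariance are given in [21]. We need exponential decay at zero temperature, for two-valued fields of any strength and without translation invariance. We take the surface tension estimate and the screening by circuits from [17–19]. The tortuosity criterion [22] used in [18, 19] is replaced by an argument with measures on curves of the type studied in [23].

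Section 2 describes the problem and its solutions. Section 3 proves that the solutions are local. In Section 4, we derive the upper bound, and in Section 5 we treat concrete preconditioners and the lower bound. Section 6 lists open questions.

## 2 The $L^1$-TV Problem and the Preconditioned Iteration

Let $\Omega\subset\mathbf Z^2$ be a rectangle with $N$ pixels, in which nearest neighbours are joined by oriented edges. For an edge $e=(x,y)$, set $(\nabla u)_e=u_y-u_x$. Distances between pixels are measured in the maximum norm, and $Q_L(x)$ is the set of pixels within distance $L$ of $x$. For $f\in[0,1]^\Omega$, we consider

$$\min_u\ E(u),\qquad E(u)=\|u-f\|_1+\alpha\|\nabla u\|_1=\sum_i c_i\,|(Au-b)_i|. \tag{2.1}$$

Here $Au=(u,\nabla u)$ and $b=(f,0)$. The index $i$ runs over pixels, where $c_i=1$, and over edges, where $c_i=\alpha$. All minimizers lie in $[0,1]^\Omega$, and $E_*(f)$ denotes the minimal value.

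Throughout, $\alpha>0$ is rational and $\nu$ is the reciprocal of its denominator. We assume that both sides of $\Omega$ have at least $\ell=\lfloor8\alpha\rfloor+3$ pixels. We fix a partition of $\Omega$ into rectangular *blocks* with sides between $\ell$ and $2\ell$.

Let $r>0$ and $T=rA^*A$. Starting from $u^0=f$, $p^0=Af$ and $\lambda^0=0$, the iteration of [1, Table 3] reads

$$\begin{cases}u^{k+1}=u^k+M^{-1}[A^*(rp^k-\lambda^k)-Tu^k],\\ p^{k+1}=b+\mathcal S(Au^{k+1}-b+\lambda^k/r),\\ \lambda^{k+1}=\lambda^k+r(Au^{k+1}-p^{k+1}),\end{cases}\tag{PADMM}$$

where $\mathcal S$ soft-thresholds the $i$-th entry by $c_i/r$. For $k\ge1$, the entry $\lambda_i^k$ is a subgradient of $c_i|\cdot-b_i|$ at $p_i^k$. In particular, $|\lambda_i^k|\le c_i$. The preconditioner $M$ is symmetric, does not depend on $f$, and satisfies, for some $\kappa>0$,

$$P:=M-T\ge0,\qquad |M_{xy}|\le\kappa e^{-|x-y|/\kappa}. \tag{2.2}$$

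Our assumption on the data is that, for some $\rho\ge1$,

$$\begin{gathered}\text{the } f_x \text{ are independent and have densities on }[0,1]\text{ that are at most }\rho,\\ \text{and at least }1/\rho\text{ on }[0,1/\rho]\cup[1-1/\rho,1].\end{gathered}\tag{2.3}$$

For example, let $g$ arise from any image in $[0,1]^\Omega$ by salt-and-pepper noise of positive rate. Let $f=(1-\sigma)g+\sigma\xi$, where $0<\sigma\le1$ and the $\xi_x$ are independent and uniform on $[0,1]$. Then (2.3) holds with $\rho$ depending only on $\sigma$ and the rate.

If $|\lambda_i|\le c_i$ for all $i$, then $E^d(\lambda)=\min_{v\in[0,1]^\Omega}\langle\lambda,Av-b\rangle$ is a lower bound for $E_*(f)$. The gap $\mathfrak G(u,\lambda)=E(u)-E^d(\lambda)$ therefore dominates $E(u)-E_*(f)$. It is a sum of local terms:

$$\mathfrak G(u,\lambda)=\sum_i\big[c_i|(Au-b)_i|-\lambda_i(Au-b)_i\big]+\sum_x\big[u_x(A^*\lambda)_x+\max(0,-(A^*\lambda)_x)\big].\tag{2.4}$$

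Such a pair $(u,\lambda)$ is a saddle point exactly when $A^*\lambda=0$ and the first sum vanishes.

Regard each pixel index as an edge to an additional ground vertex. The dual feasible set then consists of circulations with capacities in $\nu\mathbf Z$. Hence there is a dual solution $\lambda^*$ with entries in $\nu\mathbf Z$ [25], which we fix. For an edge $e=(x,y)$, draw an arc $x\to y$ if $\lambda_e^*>-\alpha$, and an arc $y\to x$ if $\lambda^*_e<\alpha$. By complementarity, the solutions of (2.1) are the vectors $u$ with

$$u_x\le u_y\ \text{ if }x\to y,\qquad u_x\le f_x\ \text{ if }\lambda_x^*<1,\qquad u_x\ge f_x\ \text{ if }\lambda_x^*>-1.\tag{2.5}$$

Write $x\rightsquigarrow y$ if a directed path, possibly trivial, leads from $x$ to $y$. The largest and the smallest solution are

$$u^+_x=\min\{f_y: x\rightsquigarrow y,\ \lambda_y^*<1\},\qquad u^-_x=\max\{f_y: y\rightsquigarrow x,\ \lambda_y^*>-1\}.\tag{2.6}$$

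We call a directed path from $x$ to $y$ *critical* if $u^-_y\le u_x^+$. Since $u^\pm$ are non-decreasing along arcs, there is then a level $t$ with $u^-\le t\le u^+$ on the whole path. Paths realizing the extrema in (2.6) are critical.

Let $\partial S$ denote the set of edges with exactly one endpoint in $S\subset\Omega$.

**Lemma 2.1.** *(i) If $u$ solves (2.1) and $F=\{f>t\}$, then $\{u>t\}$ minimizes $\alpha|\partial S|+|S\triangle F|$. The same holds with $\ge$ in both level sets. Every minimizer $S$ is closed, in the sense that $x\in S$ and $x\to y$ imply $y\in S$.*

*(ii) If $\psi:[0,1]\to[0,1]$ is non-decreasing, then $\lambda^*$ is also a dual solution for the data $\psi(f)$. The corresponding extreme solutions are $\psi(u^\pm)$.*

*Proof.* A non-decreasing map does not reverse the sign of a difference. Thus $\psi(u)$ and $\lambda^*$ are complementary for the data $\psi(f)$, and (2.6) gives (ii). For (i), let $\psi$ be the indicator function of a half-line. Then (2.1) with data $\mathbf 1_F$ has the binary solution $\psi(u)$. Consequently, the indicator of every minimizing set is a solution and satisfies (2.5). □

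## 3 Locality of the Solutions

The aim of this section is to show that critical paths are short. We first study the binary problems through a series of lemmas.

### 3.1 Disagreement Sets

Fix $q\in(0,1/2]$. Let $h_x\in\{-1,1\}$ be independent with $q\le\mathbb P(h_x=1)\le1-q$, and set

$$J(S)=\alpha|\partial S|-\sum_{x\in S}h_x.$$

Up to a constant, this is the energy of Lemma 2.1 with $F=\{h=1\}$.

For $\Lambda\subset\Omega$, consider the minimizers of $J$ with prescribed $S\setminus\Lambda$. By submodularity, there is a largest one. It increases with the prescribed exterior, and it is also the largest minimizer in every subset of $\Lambda$ for its own exterior. Let $S^+(\Lambda)$ and $S^-(\Lambda)$ be the largest minimizers with full and with empty exterior, and put

$$D(\Lambda)=S^+(\Lambda)\setminus S^-(\Lambda).$$

This set contains $\Omega\setminus\Lambda$ and depends only on $h|_\Lambda$. For $\Gamma\subset\Lambda$, let $\tau(\Gamma,\Lambda)$ be the maximal number of edge-disjoint paths in $D(\Lambda\setminus\Gamma)$ from $\Gamma$ to $\Omega\setminus\Lambda$.

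**Lemma 3.1.** *If $\Lambda'\subset\Lambda$, then $D(\Lambda)\subset D(\Lambda')$. A connected component of $\Omega\setminus D(\Lambda)$ that is contained in $\Lambda'$ does not meet $D(\Lambda')$.*

*Proof.* The first claim is the monotonicity in the exterior. All outer neighbours of a component $W$ lie in $D(\Lambda)$. Hence $S^\pm(W)$ and $S^\pm(\Lambda)$ agree on $W$. It follows that $W$ misses $D(W)$, which contains $D(\Lambda')$. □

In particular, $\tau(\Gamma,\Lambda)$ increases with $\Gamma$. We also note that a block $B$ can be pinned by its field. If $h\le-1$ on $B$ and $S\cap B\ne\emptyset$, then

$$J(S)-J(S\setminus B)\ge(1-4\alpha/\ell)\,|S\cap B|>\tfrac12|S\cap B|.\tag{3.1}$$

Indeed, removing $B$ increases the number of boundary edges along a row or column of $B$ only if this row or column lies entirely in $S$, and then by at most two. The symmetric statement holds for $h\ge1$.

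Each of the events $h|_B\equiv\pm1$ has probability at least $q_0=q^{4\ell^2}$. Let $\Gamma$ be a union of blocks and $0\le t\le q_0$. We define $\mathbb P_t$ by moving, independently in each block of $\Gamma$, the probability mass $t$ from $h|_B\equiv-1$ to $h|_B\equiv1$. Let $\mathcal F$ be the $\sigma$-algebra generated by the field outside $\Gamma$.

**Lemma 3.2.** *There is $C_0=C_0(\alpha,q)$ such that, for every union of blocks $\Gamma\subset\Lambda$ and all weights $w_x\ge0$,*

$$\mathbb E\Big[\sum_{x\in\Gamma\cap D(\Lambda)}w_x\,\Big|\,\mathcal F\Big]\le C_0\|w\|_2\,\tau(\Gamma,\Lambda),\tag{3.2}$$

$$\int_0^{q_0}\mathbb E_t\big[|\Gamma\cap D(\Lambda)|\,\big|\,\mathcal F\big]\,dt\le C_0\,\tau(\Gamma,\Lambda).\tag{3.3}$$

*Moreover, $\mathbb P_t(\mathcal A)\le\exp(t^2|\Gamma|/q_0)\,\mathbb P(\mathcal A)^{1/2}$ for every event $\mathcal A$.*

*Proof.* Define $\Psi(h)=J(S^-(\Lambda))-J(S^+(\Lambda))$, also for real fields. Its right derivative in $h_x$ is $\mathbf 1_{D(\Lambda)}(x)$, so $\Psi$ is non-decreasing.

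Put $S^\pm=S^\pm(\Lambda\setminus\Gamma)$ and $D=S^+\setminus S^-$. By Menger's theorem, there is a set $W$ with $\Gamma\subset W\subset D\cap\Lambda$ and exactly $\tau=\tau(\Gamma,\Lambda)$ edges between $W$ and $D\setminus W$. Counting edges gives

$$J(S^-\cup W)+J(S^+\setminus W)=J(S^+)+J(S^-)+2\alpha\tau.$$

By pinning, $\Psi\le J(S^-\cup W)-J(S^+)$ if $h|_\Gamma\equiv1$, and $\Psi\ge J(S^-)-J(S^+\setminus W)$ if $h|_\Gamma\equiv-1$. Neither difference depends on $h|_\Gamma$. Hence the oscillation of $\Psi$ in $h|_\Gamma$ is at most $2\alpha\tau$.

For a block $B\subset\Gamma$, let $I_B\in\nu\mathbf Z$ be the increase of $\Psi$ from $h|_B\equiv-1$ to $h|_B\equiv1$. By pinning, $\Psi$ is constant on the range $h|_B\ge1$. If $x\in B\cap D(\Lambda)$, then raising $h_x$ strictly increases $\Psi$, so $I_B>0$. Thus

$$I_B\ge\nu\,\mathbf 1\{B\cap D(\Lambda)\ne\emptyset\}.$$

The variables

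$$s_B=\frac{\mathbf 1\{h|_B\equiv1\}}{\mathbb P(h|_B\equiv1)}-\frac{\mathbf 1\{h|_B\equiv-1\}}{\mathbb P(h|_B\equiv-1)}$$

are independent and centred, have variance at most $2/q_0$, and satisfy $\mathbb E[\Psi s_B|\mathcal F]=\mathbb E[I_B|\mathcal F]$. The Cauchy–Schwarz inequality, applied to $\Psi$ and $\sum_B(\max_Bw)s_B$, gives (3.2). The identity $\frac d{dt}\mathbb E_t[\Psi|\mathcal F]=\sum_B\mathbb E_t[I_B|\mathcal F]$ gives (3.3). The last claim follows from Cauchy–Schwarz and $d\mathbb P_t/d\mathbb P=\prod_B(1+ts_B)$. □

### 3.2 Scaling Limits of Disagreement Paths

Let $\Theta_n$ be the supremum of $\mathbb E\,\tau(Q_n(z),Q_{2n}(z))$ over all $z\in\mathbf Z^2$, all admissible rectangles and all admissible laws of $h$. We will show that $\inf_n\Theta_n=0$. *Throughout this subsection, we assume the contrary.*

There are then infinitely many $n$ with $\max_{m\le n}\Theta_m\le C\Theta_n$ for a fixed $C$. This is clear if $(\Theta_n)$ is bounded, and otherwise one takes its record values. For each such $n$, choose a rectangle and a law with

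$$\mathbb E\,\tau(Q_n(0),Q_{2n}(0))\ge\Theta_n/2.$$

All limits in $n$, and the phrase "for large $n$", refer to a fixed free ultrafilter on these integers. For $U\subset\mathbf R^2$, we write $[U]$ for the union of the blocks that meet $nU$, and $|U|$ for the area. Paths are drawn in the plane and scaled by $1/n$. Distances and discs $B(x,\delta)$ in the plane are Euclidean.

For bounded sets $V\subset U$ with $\operatorname{dist}(V,U^c)>0$, we have

$$\lim\ \mathbb E\big[\tau([V],[U])^2\big]/\Theta_n^2<\infty.\tag{3.4}$$

To see this, let $d=\min(1,\operatorname{dist}(V,U^c))$ and $m=\lfloor nd/30\rfloor$. Every counted path visits the two lattice sets $\{z:|\operatorname{dist}(z,nV)-jnd/3|\le1\}$, $j=1,2$. Cover each of them by boundedly many boxes $Q_m(z)$ centred in it. By Lemma 3.1, $\tau([V],[U])$ is at most each of the two sums $\sum_z\tau(Q_m(z),Q_{2m}(z))$. These sums are independent and have mean $\mathcal O(\Theta_n)$, which gives (3.4).

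A *path system* in a bounded open set $U$ is a sequence of random families of edge-disjoint self-avoiding paths in $D([U])$. The paths are required to lie in a fixed compact subset of $U$ and to have lengths bounded below by a fixed positive number. Parametrize them on $[0,1]$ with constant speed. Let $\pi_n$ be the expected counting measure of the family on $C([0,1];\mathbf R^2)$, divided by $\Theta_n$.

A set of pixels spans at most twice as many edges as it has elements. Hence (3.2) and (3.4) give, for continuous $w\ge0$,

$$\lim\iint w(\gamma(t))\,(1+|\gamma'(t)|)\,dt\,d\pi_n(\gamma)\le C\|w\|_{L^2(U)}.$$

The total mass and the integral of the length are therefore bounded. By the Arzelà–Ascoli and Prokhorov theorems, $\pi_n$ has a weak limit $\pi$, which is carried by Lipschitz curves. Lower semicontinuity yields

$$\iint w(\gamma(t))\,(1+|\gamma'(t)|)\,dt\,d\pi(\gamma)\le C\|w\|_{L^2(U)},\tag{3.5}$$

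first for continuous and then for all Borel functions $w\ge0$.

We now identify the directions that these curves can take. A *test* consists of a point $y$, a unit vector $e$, a size $\delta>0$ and an integer $m\ge2$. Its *disc* is $B(y,m^2\delta)$ and its *rectangle* is

$$\{y+se+s'e^\perp:\ |s|\le m\delta,\ |s'|\le\delta\}.$$

A curve *crosses* the rectangle if it contains an arc in it that joins the short sides. The test *fails* if $D([B(y,m^2\delta)])$ contains fewer than $\delta^3\Theta_n$ edge-disjoint crossing paths.

Let $Z(e,m,\beta)$ be the set of points that belong to $B(y,m\delta)$ for tests $(y,e,\delta,m)$ of arbitrarily small size with limiting failure probability greater than $\beta$. This is a $G_\delta$ set. Fix a countable dense set of unit vectors. We call a unit vector $e_0$ *sure at $x$* if $x\notin Z(e,m,\beta)$ for all $m$, all rational $\beta\in(0,1)$ and all $e$ in that dense set with $|e-e_0|<1/(8m)$.

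**Lemma 3.3.** *Let $\pi$ be the limit of a path system. For $\pi\otimes dt$-almost every $(\gamma,t)$ with $\gamma'(t)\ne0$, the direction of $\gamma'(t)$ is sure at $\gamma(t)$.*

*Proof.* Suppose not. Then there are $e,m,\beta$ such that, on a set of positive measure, $\gamma(t)\in Z(e,m,\beta)$ and the unit tangent is within $1/(8m)$ of $e$. Put $K=100m^4/\beta$. By differentiability, we can find a subset $\Xi$ of positive measure, a unit vector $e_0$ with $|e_0-e|<1/(8m)$, and $\delta_0>0$ such that on $\Xi$,

$$\big|\gamma\big(t+s/|\gamma'(t)|\big)-\gamma(t)-se_0\big|\le|s|/(16K)\qquad\text{for }|s|\le2K\delta_0.$$

By (3.5), the image of $(\pi\otimes dt)|_\Xi$ under $(\gamma,t)\mapsto\gamma(t)$ has a density. This density is at least some $c_0>0$ on a compact set $X_0\subset Z(e,m,\beta)\cap U$ of positive area.

The *shadow* of a test is the set $\{y+se_0+s'e_0^\perp:|s|\le K\delta,\ |s'|\le\delta/4\}$. Its area is $K\delta^2$, and the disc has at most $\beta/30$ times this area. Suppose that $\delta\le\delta_0$, that $(\gamma,t)\in\Xi$, and that $\gamma(t)$ lies in the shadow. Then $\gamma$ follows the segment $\{y+se_0:|s|\le2m\delta\}$ within distance $3\delta/8$. Hence $\gamma$ and all curves sufficiently close to it cross the rectangle.

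Fix $j\in\mathbf N$ and $\delta_1\le\delta_0$. We construct compact sets $X_0\supset X_1\supset\dots\supset X_j$. At stage $i$, apply Vitali's covering theorem for closed sets of bounded eccentricity [26] to the unions of shadow and closed disc. It gives finitely many tests of size at most $\delta_1$, with limiting failure probability above $\beta$, such that these unions

- are pairwise disjoint and miss the closed discs of earlier stages,
- lie in a fixed compact subset of $U$ and have total area at most $2|X_{i-1}|$,
- cover $X_{i-1}$ up to a fraction $\beta/4$ of its area.

We can therefore choose $X_i$ in the interiors of these shadows and outside all closed discs, with $|X_i|\ge(1-\beta/2)|X_{i-1}|$.

Let $O\supset X_j$ be a finite union of open squares with $|O|\le2|X_j|$, whose closure misses all closed discs and is covered by the shadows of each stage. Let $O'$ be the random set obtained from $O$ by removing the shadows of the failed tests. For large $n$, the tests are independent, so

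$$\mathbb E|O'|\le2(1-\beta)^j|X_j|.$$

Let $\Gamma$ be the union of the blocks within distance one of $nO'$. Then $|\Gamma|\le n^2(|O'|+o(1))$. The set $\Gamma$ is determined by the field on the blocks meeting the discs, and it is disjoint from these blocks. We may thus condition on $\Gamma$ and apply (3.2). With Cauchy–Schwarz and (3.4), we get

$$\lim\frac{\mathbb E|\Gamma\cap D([U])|}{n\Theta_n}\le C\big((1-\beta)^j|X_j|\big)^{1/2},\tag{3.6}$$

where $C$ depends neither on $j$ nor on $\delta_1$.

Consider the pairs $(\gamma,t)$ such that $\gamma(t)\in O$ and $\gamma$ crosses the rectangle of every selected test whose shadow contains $\gamma(t)$. The interior of this set contains all pairs of $\Xi$ with $\gamma(t)\in X_j$. Its limiting $\pi_n\otimes dt$-measure is therefore at least $c_0|X_j|$.

For such a pair from the path system, either $\gamma$ crosses the rectangle of a failed test, or $\gamma(t)\in O'$. By Lemma 3.1, the first case concerns at most $\Theta_n\sum\delta^3\le2j\delta_1|X_0|\Theta_n$ paths. The second case is bounded by (3.6). Hence

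$$c_0|X_j|\le2j\delta_1|X_0|+C\big((1-\beta)^j|X_j|\big)^{1/2}.$$

Divide by $|X_j|\ge(1-\beta/2)^j|X_0|$. Choosing $j$ large and then $\delta_1$ small gives a contradiction. □

**Lemma 3.4.** *At every point $x$, all sure directions are parallel.*

*Proof.* Suppose that $e_1,e_2$ are sure at $x$ and not parallel. Write $B_\delta=[B(x,\delta)]$. The four lines $x\pm2\delta e_i^\perp+\mathbf Re_i$ bound a parallelogram, which lies in $B(x,g\delta/4)$ for some fixed $g\ge8$. Place tests along its sides that extend beyond its corners. Take $m$ fixed but so large that the rectangles are thin and the discs contain $B(x,g^4\delta)$. Do the same with $g\delta$ in place of $\delta$.

If none of these tests fails, the following event $\mathcal G_\delta$ occurs: $D(B_{g^4\delta})$ contains a circuit in $B(x,g\delta/2)$ around $B(x,3\delta/2)$, and a circuit in $B(x,g^2\delta/2)$ around $B(x,3g\delta/2)$. Hence $\lim\mathbb P(\mathcal G_\delta)\to1$ as $\delta\to0$.

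Put $W_\delta=|D(B_{g\delta})\cap B_\delta|$. A test centred at $x$, of size $\delta/(2m)$ with $m\ge2g$, shows that

$$\lim\mathbb P(W_\delta\ge\delta^5n\Theta_n)\to1\qquad\text{as }\delta\to0.\tag{3.7}$$

Let $\Gamma=B_{g\delta}$ and $\Lambda=B_{g^4\delta}$. On $\mathcal G_\delta$, Lemma 3.1 shows that $D(\Lambda)$ agrees with $D(\Gamma)$ on $B_\delta$, and with $D(\Lambda\setminus\Gamma)$ outside $B_{g^2\delta}$. Each path counted by $\tau(\Gamma,\Lambda)$ has at least $n\delta$ edges in $B_{g^3\delta}\setminus B_{g^2\delta}$. Therefore, on $\mathcal G_\delta$,

$$|\Gamma\cap D(\Lambda)|\ge W_\delta,\qquad n\delta\,\tau(\Gamma,\Lambda)\le2W_{g^3\delta}.\tag{3.8}$$

Set $t_1=8C_0g^{15}/(n\delta)$. For $t\le t_1$ and large $n$, Lemma 3.2 gives $\mathbb P_t(\mathcal A)\le C_1\mathbb P(\mathcal A)^{1/2}$, with $C_1\ge1$ independent of $\delta$. Let $\beta=(4C_1)^{-2}$, and suppose that $\mathbb P(W_\delta<v)\le\beta$ for some $v$. Since $W_\delta$ depends only on $h|_\Gamma$, the estimates (3.3) and (3.8) give

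$$C_0\,\tau(\Gamma,\Lambda)\ge vt_1\big(\tfrac34-Y\big),\qquad Y=\frac1{t_1}\int_0^{t_1}\mathbb P_t(\mathcal G_\delta^c\,|\,\mathcal F)\,dt.$$

Here $\mathbb EY\le C_1\mathbb P(\mathcal G_\delta^c)^{1/2}$. For $\delta$ below some $\delta_0$ and large $n$, the event $\mathcal G_\delta\cap\{Y\le1/4\}$ thus has probability at least $1-\beta$. By (3.8), we obtain the implication

$$\mathbb P(W_\delta<v)\le\beta\quad\Longrightarrow\quad\mathbb P(W_{g^3\delta}<2g^{15}v)\le\beta.$$

After decreasing $\delta_0$ if necessary, we start from (3.7) at $\delta=g^{-3j}\delta_0$ and iterate $j$ times. This gives $\lim\mathbb P(W_{\delta_0}\ge2^j\delta_0^5n\Theta_n)\ge1-\beta$ for every $j$. But $\mathbb EW_{\delta_0}=\mathcal O(n\Theta_n)$ by (3.2) and (3.4), a contradiction. □

### 3.3 Exponential Decay

**Theorem 3.5.** *Let $\alpha>0$ be rational and $q\in(0,1/2]$. There are $C,c>0$, depending only on $\alpha$ and $q$, such that for all admissible rectangles, all independent signs with $q\le\mathbb P(h_x=1)\le1-q$, and all $z$ and $L$,*

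$$\mathbb P\big(\tau(Q_L(z),Q_{2L}(z))\ge1\big)\le Ce^{-cL}.$$

*Proof.* In the first three steps, we assume $\inf_n\Theta_n>0$ and derive a contradiction.

*Step 1: a stream function.* Let $U=\{9/8<|x|_\infty<15/8\}$. Up to rounding, every path counted by $\tau(Q_n(0),Q_{2n}(0))$ contains a left-right crossing of $[5/4,7/4]\times[-7/4,7/4]$, or the corresponding crossing of one of the three rotated rectangles. By symmetry, we may assume that the left-right crossings form a path system in $U$ whose limit $\pi$ has mass at least $1/8$.

Close each curve by going vertically up to height $2$, horizontally back, and down again. For $x$ in $U_0=(5/4,7/4)\times(-15/8,15/8)$ and not on $\gamma$, let $\chi_\gamma(x)$ be the winding number of the closed curve. It is $0$ or $1$ for self-avoiding crossings, and hence for their uniform limits.

Applying (3.5) to a function equal to $1/(|z-x|\,|\log|z-x||)$ near $x$ shows that the curves through a given point $x$ form a $\pi$-null set. By dominated convergence, $\chi(x)=\int\chi_\gamma(x)\,d\pi(\gamma)$ is continuous on $U_0$. It is zero near the bottom of $U_0$ and positive near the top.

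By Green's formula, $\nabla\chi$ is the rotation by a right angle of the vector measure $\iint\gamma'(t)\,\delta_{\gamma(t)}\,dt\,d\pi$. Hence $\chi\in H^1(U_0)$ by (3.5). By Lemmas 3.3 and 3.4, for almost every $x$ the vector $\nabla\chi(x)$ is orthogonal to every direction that is sure at $x$.

Now let $\pi'$ be the limit of any path system whose paths lie in a compact subset of $U_0$. By Lemma 3.3 and (3.5), $\nabla\chi(\gamma(t))\cdot\gamma'(t)=0$ for $\pi'\otimes dt$-almost every pair. For mollifications $\chi_\varepsilon$, (3.5) then gives

$$\iint|(\chi_\varepsilon\circ\gamma)'|\,dt\,d\pi'\le C\|\nabla\chi_\varepsilon-\nabla\chi\|_{L^2}\to0,$$

where the norm is taken over that compact subset. Thus $\chi$ is constant along $\pi'$-almost every curve.

*Step 2: few paths leave a strip between level sets.* Choose an open disc $B$ with $\overline{4B}\subset U_0$ on which $\chi$ is not constant. Multiples of discs and intervals are concentric. For an open interval $I$, let $V=B\cap\chi^{-1}(I)$. The measure $|\nabla\chi|\,dx$ is dominated by the length measure of $\pi$. Lower semicontinuity and (3.2) therefore give

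$$\int_V|\nabla\chi|\le C\,|\overline V|^{1/2}\lim\frac{\mathbb E\,\tau([V],[U])}{\Theta_n}.\tag{3.9}$$

Let $\mu$ be the weak limit of the expected counting measure of the scaled set $D([U]\setminus[B])$ on $\overline{3B}\setminus2B$, divided by $n\Theta_n$. It is finite by Lemma 3.1, (3.2) and (3.4), and it does not depend on $I$.

Choose $\eta>0$ so small that the $2\eta$-neighbourhood of $V$ lies in $2B$ and is mapped into $2I$ by $\chi$. Stop each path counted by $\tau([V],[U])$ when it first leaves $3B$, and keep the part after its last visit to the $\eta$-neighbourhood of $V$. These parts form a path system in $\{x\in U:\operatorname{dist}(x,V)>\eta/2\}$.

By Step 1, $\chi\in2I$ along almost every limit curve. This is an open condition, so it holds for all but an expected number $o(\Theta_n)$ of the parts. Each part traverses $3B\setminus2B$ inside $D([U]\setminus[B])$, using at least a constant times $n$ edges. So (3.9) becomes

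$$\int_{B\cap\chi^{-1}(I)}|\nabla\chi|\le C\,\big|\overline B\cap\chi^{-1}(\overline I)\big|^{1/2}\ \mu\big(\chi^{-1}(\overline{2I})\big),\tag{3.10}$$

with $C$ independent of $I$.

*Step 3: the contradiction.* Only countably many level sets of $\chi$ in $\overline B$ have positive area, and $\nabla\chi=0$ almost everywhere on them. Hence there is a compact set $F$ of the remaining levels with $\int_{B\cap\chi^{-1}(F)}|\nabla\chi|>0$.

Sum (3.10) over the intervals $I=((j-1)\varepsilon,(j+1)\varepsilon)$, $j\in\mathbf Z$, that meet $F$. The intervals $\overline{2I}$ have bounded overlap. By compactness of $F$, the largest of the areas in (3.10) tends to zero with $\varepsilon$. The integral must therefore vanish. This contradiction proves $\inf_n\Theta_n=0$.

*Step 4: percolation.* Fix $n$ with $\Theta_n\le16^{-25}$. Call $y\in n\mathbf Z^2$ bad if $\tau(Q_n(y),Q_{2n}(y))\ge1$. By Lemma 3.1, a path counted by $\tau(Q_L(z),Q_{2L}(z))$ produces a self-avoiding chain of at least $L/n-10$ bad points, in which consecutive points have distance $n$.

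There are $\mathcal O(L^28^j)$ such chains with $j$ points. Each contains $j/25$ points that are congruent modulo $5n$. Their boxes are disjoint, so the chain is bad with probability at most $16^{-j}$. A union bound completes the proof. □

**Corollary 3.6.** *Under (2.3), the probability that a critical path with endpoint $x$ leaves $Q_L(x)$ is at most $Ce^{-cL}$, where $C,c>0$ depend only on $\alpha$ and $\rho$.*

*Proof.* Almost surely, the values of $f$ are distinct. Let $t$ be a level with $u^-\le t\le u^+$ on the path, and put $t_0=(16e)^{-2}/\rho$.

If $t>1-t_0$, the path lies in a component $W$ of $\{u^+>1-t_0\}$. Removing $W$ does not increase the perimeter. By Lemma 2.1, $f>1-t_0$ on at least half of $W$. There are at most $(4e)^j$ connected sets of $j$ pixels containing $x$. This case therefore has probability at most

$$\sum_{j\ge L}(4e)^j\,2^j(\rho t_0)^{j/2}=2^{1-L}.$$

The case $t<t_0$ is symmetric.

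Let $t\in[t_0,1-t_0]$. On $Q_L(x)$, the set $\{f>t\}$ equals $\{f>t'\}$, where either $t'=t_0$, or $t'=f_y\in[t_0,1-t_0]$ for a pixel $y\in Q_L(x)$. No pixel of this box other than $y$ has the value $t$. One of the two disjoint annuli $\Lambda=Q_{2m}(x)\setminus Q_m(x)$ with $m\in\{\lfloor L/4\rfloor,2\lfloor L/4\rfloor\}$ avoids $y$. Consider the field $h=\operatorname{sign}(f-t')$ on it.

Take a directed subpath that crosses $\Lambda$ and has both ends outside $\Lambda$. By Lemma 2.1, it lies in $\{u^+\ge t\}\subset S^+(\Lambda)$. Let $S$ be the largest minimizer in $\Lambda$ with exterior $\{u^->t\}$. It has the same energy as $\{u^->t\}$, so it is a global minimizer and hence closed. The last vertex of the subpath is not in $S$, and so none of its vertices is. Since $S\supset S^-(\Lambda)$, the subpath lies in $D(\Lambda)$.

Conditionally on $f_y$, the signs on $\Lambda$ satisfy the assumptions of Theorem 3.5 with $q=t_0/\rho$. A union bound over $y$, and the case $t'=t_0$, finish the proof. □

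## 4 The Convergence Rate

From now on, $C$ and $c$ denote positive constants that depend only on $\alpha,r,\kappa,\rho$ and may change from line to line.

### 4.1 Weighted Energy Estimates

Let $\varphi>0$ be a weight on $\Omega$ whose logarithm changes by at most $\varepsilon$ along each edge, where $\varepsilon$ is below a small constant. Each edge receives the weight of its first endpoint. Let $\mathcal C$ be the set of edges along which $\varphi$ changes. For a reference pair $(\hat u,\hat\lambda)$ with $A^*\hat\lambda=0$ and $|\hat\lambda_i|\le c_i$, define

$$V_j=\tfrac1r\|\varphi(\lambda^j-\hat\lambda)\|^2+r\|\varphi(p^j-A\hat u)\|^2+\|\varphi(u^j-\hat u)\|_P^2+\tfrac1{2r}\|\varphi(\lambda^j-\lambda^{j-1})\|^2.$$

Since $p^j=Au^j-(\lambda^j-\lambda^{j-1})/r$, the sum of the last three terms is bounded above and below by constant multiples of

$$\|\varphi(u^j-\hat u)\|^2+\|\varphi(\lambda^j-\lambda^{j-1})\|^2.\tag{4.1}$$

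We write $\Delta$ for increments from step $j$ to step $j+1$, and put

$$\bar u=u^{j+1}-\hat u,\qquad\bar p=p^{j+1}-A\hat u,\qquad\bar\lambda=\lambda^{j+1}-\hat\lambda,$$

$$R_j^2=\|\varphi\Delta\lambda\|^2+\|\varphi\Delta p\|^2+\|\varphi(\lambda^j-\lambda^{j-1})\|^2.$$

**Lemma 4.1.** *For $j\ge1$, we have $\|\varphi\Delta u\|+\|\varphi A^*\lambda^{j+1}\|\le CR_j$ and*

$$V_{j+1}-V_j+cR_j^2+2\sum_i\varphi_i^2\bar\lambda_i\bar p_i\le C\varepsilon\min\Big\{\|\varphi\bar u\|\big(R_j+\|\varphi\bar\lambda\mathbf 1_{\mathcal C}\|\big),\ \sum_x\varphi_x^2|\bar u_x|\Big\}.\tag{4.2}$$

*Proof.* The first and third lines of (PADMM) give

$$A^*(\lambda^{j+1}+r\Delta p)+P\Delta u=0,\qquad\Delta u=-M^{-1}A^*(2\lambda^j-\lambda^{j-1}).\tag{4.3}$$

By (2.2), the matrices $\varphi P\varphi^{-1}-P$ and $\varphi M\varphi^{-1}-M$ have absolute row and column sums at most $C\varepsilon$. The first claim follows from (4.3) and from the formula for $p^j$ above.

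Since $M\ge rI$, we also have $\|\varphi M^{-1}\varphi^{-1}\|\le2/r$. Taking $\varphi=e^{-\varepsilon|\cdot-x|}$ with a fixed small $\varepsilon$ shows that $M^{-1}$ is bounded on $\ell^\infty$. Hence all entries of $\Delta u$, $\Delta p$ and $\Delta\lambda$ are bounded by $C$.

Test the first equation of (4.3) with $2\varphi^2\bar u$, and use $A\bar u=\bar p+\Delta\lambda/r$. If $V_j^\circ$ denotes $V_j$ without its last term, we get

$$\begin{aligned}V^\circ_{j+1}-V^\circ_j&+\tfrac1r\|\varphi(\Delta\lambda+r\Delta p)\|^2+\|\varphi\Delta u\|_P^2+2\sum_i\varphi_i^2\bar\lambda_i\bar p_i\\&=-2\big\langle\bar\lambda+r\Delta p,\ A(\varphi^2\bar u)-\varphi^2A\bar u\big\rangle-2\big\langle(\varphi P-P\varphi)\Delta u,\ \varphi\bar u\big\rangle.\end{aligned}\tag{4.4}$$

By monotonicity of the subgradient, $\Delta\lambda_i\Delta p_i\ge0$ for each $i$. So the left-hand side of (4.4) dominates that of (4.2). The vector $A(\varphi^2\bar u)-\varphi^2A\bar u$ is supported on $\mathcal C$, where its entry at $(x,y)$ is $(\varphi_y^2-\varphi_x^2)\bar u_y$. Cauchy–Schwarz gives the first bound in (4.2), and the boundedness of the increments gives the second. □

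**Lemma 4.2.** *For all $f\in[0,1]^\Omega$ and all $j$, we have $\|u^j\|_\infty+\|p^j\|_\infty\le C$.*

*Proof.* Take $(\hat u,\hat\lambda)=(0,0)$ and $\varphi=e^{-\varepsilon|\cdot-x|}$. Then $\bar\lambda_i\bar p_i\ge0$ on edges, and $\bar\lambda_y\bar p_y\ge|u_y^{j+1}|-C$ on pixels. For a fixed small $\varepsilon$, (4.2) gives

$$V_{j+1}\le V_j-\sum_y\varphi_y^2|u_y^{j+1}|+C.$$

Let $K=\max_{j\le k}\|u^j\|_\infty$. For $1\le j<k$, either $V_{j+1}\le V_j$, or the sum is at most $C$, in which case $V_{j+1}\le C(1+K)$. Since $V_1\le C$, we obtain $|u_x^j|^2\le CV_j\le C(1+K)$ for all $x$ and $1\le j\le k$. Thus $K\le C$, and the bound on $p^j$ follows. □

### 4.2 Local Error Bounds

Let $L$ be a large integer. Join neighbouring pixels if their values of $u^+$ differ by less than $L^{-6}$, and call the resulting components *clusters*. A box $Q$ is *regular* if

- the values of $f$ are distinct,
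- no critical path with an endpoint $x\in Q$ leaves $Q_L(x)$,
- every cluster meeting $Q$ has diameter at most $6L^2$.

**Lemma 4.3.** *Under (2.3), a box $Q$ is regular with probability at least $1-C|Q|e^{-cL}$.*

*Proof.* By Corollary 3.6, we may assume the second property for all pixels within distance $3L^2$ of $Q$. By (2.6), each value of $u^+$ there equals $f_y$ for a unique $y$, and it is taken only within $Q_L(y)$.

Suppose that a path in a cluster leads from $x\in Q$ to distance $3L^2$. Then $u^+$ takes at least $L$ values on it, and the first $L$ of them are within $L^{-5}$ of $u_x^+$. They are values of $f$ at $L$ distinct pixels of $Q_{4L^2}(x)$. The probability that such pixels exist is at most $(81L^4)^L(2\rho L^{-5})^{L-1}$, which is below $e^{-L}$ for large $L$. □

To deal with two nearly equal grey values, we compare with data in which they are merged. Let $I\subset[0,1]$ be a possibly empty interval of length $\theta\le L^{-6}/2$, and set

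$$\psi(t)=t-|I\cap[0,t]|,\qquad\tilde f=\psi(f),\qquad\tilde b=(\tilde f,0).$$

Then $\|b-\tilde b\|_\infty\le\theta$. In the rest of this section, "solution" refers to the data $\tilde f$. By Lemma 2.1, the solutions are described by (2.5) with $\tilde f$ and the same arcs. The extreme solutions are $\tilde u^\pm=\psi(u^\pm)$.

Let $\sigma_i$ be the maximum of $|(Av-\tilde b)_i|$ over all solutions $v$, and call $i$ *free* if $\sigma_i=0$. The dual solutions are the dual feasible vectors that agree with $\lambda^*$ at all non-free indices. An edge between different clusters has $\sigma_i\ge L^{-6}/2$. Hence the dual solution set is a product over the clusters, and the Euclidean projection $\Pi$ onto it acts cluster by cluster.

Let $(u,p,\lambda)$ be an iterate after at least one step, and let $(\hat u,\hat\lambda)$ be a saddle point for $\tilde f$. We define the bounded non-negative quantities

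$$g_i=c_i|(p-b)_i|-\hat\lambda_i(p-b)_i,\qquad g_i'=c_i|(A\hat u-\tilde b)_i|-\lambda_i(A\hat u-\tilde b)_i.$$

They satisfy

$$(\lambda-\hat\lambda)_i(p-A\hat u)_i\ge g_i+g_i'-\theta|\lambda_i-\hat\lambda_i|.\tag{4.5}$$

Let $\langle w\rangle_i$ be the sum of the entries of $w$ within distance $8L^2$ of $i$. An index is *interior* if all pixels within distance $10L^2$ of it belong to $Q$.

**Lemma 4.4.** *Let $Q$ be regular, and suppose that distinct values of $\tilde f$ on $Q$ differ by at least $s$. Then there is a solution $v$ such that, at all interior indices,*

$$|\lambda_i-\lambda_i^*|\le\langle g'\rangle_i/\sigma_i+\langle|A^*\lambda|\rangle_i\qquad\text{if $i$ is not free},\tag{4.6}$$

$$|\lambda-\Pi\lambda|_i\le CL^6\big(\langle g'\rangle_i/s+\langle|A^*\lambda|\rangle_i\big),\tag{4.7}$$

$$|u_x-v_x|\le C\,\big\langle g+|Au-p|+\theta\big\rangle_x.\tag{4.8}$$

*Proof.* Let $i$ be a non-free edge with arc $x\to y$. There is no directed path from $y$ to $x$. Define

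$$w_z=\begin{cases}\max(\hat u_z,\tilde u_y^+)&\text{if }y\rightsquigarrow z,\\ \min(\hat u_z,\tilde u^-_x)&\text{if }z\rightsquigarrow x,\\ \hat u_z&\text{otherwise.}\end{cases}$$

This vector satisfies (2.5) for $\tilde f$. It follows that $w_y-w_x=\tilde u_y^+-\tilde u_x^-=\sigma_i$ and that $\|w-\hat u\|_\infty\le\sigma_i$. If $w_z>\hat u_z$, then $u_z^-<u_y^+$. The path from $y$ to $z$ is then critical, so $z\in Q_L(y)$. The lowered pixels lie in $Q_L(x)$ for the same reason. For a non-free pixel index $i$, we only raise to $\tilde u_i^+$ or only lower to $\tilde u_i^-$, according to the sign of $\lambda_i^*$. In all cases, $\sigma_i$ is a difference of two values of $\tilde f$ on $Q$, so $\sigma_i\ge s$.

The terms $(\lambda^*-\lambda)_j(Aw-\tilde b)_j$ are non-negative, and the $i$-th one equals $\sigma_i|\lambda_i-\lambda_i^*|$. Their sum over the indices within distance $L+2$ of $i$ equals the corresponding sum of the $g_j'$ minus $\langle A^*\lambda,w-\hat u\rangle$. This proves (4.6), even with sums of radius $L+2$. In particular, (4.7) holds at non-free indices.

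Next, restrict $\lambda-\lambda^*$ to the free indices of one cluster $K$. The divergence of this flow at the pixels of $K$ has $\ell^1$-norm at most

$$\beta=\sum_{x\in K}|A^*\lambda|_x+2\sum_{j\text{ non-free, touching }K}|\lambda_j-\lambda_j^*|.$$

Decompose the flow into cycles and paths that agree with it in sign, with paths running from surplus to deficit vertices [25]. The paths have total weight at most $\beta$. Adding the cycles to $\lambda^*$ gives a dual solution, which differs from $\lambda$ by at most $\beta$ at each free index of $K$. Since $K$ has $\mathcal O(L^4)$ indices, (4.7) follows from (4.6).

Finally, put $\gamma_j=c_j|(Au-\tilde b)_j|-\lambda_j^*(Au-\tilde b)_j$. As $\lambda^*$ has entries in $\nu\mathbf Z$, the vector $u$ violates the constraints (2.5) at $j$ by at most $\gamma_j/\nu$. Replacing $\lambda^*$ by $\hat\lambda$ does not change $\gamma_j$ at non-free indices. It also does not change the sum of the $\gamma_j$ over the free indices of a cluster, because there $\hat\lambda-\lambda^*$ is a circulation and $\tilde b=A\hat u$. Hence the total violation $\omega_x$ in $Q_L(x)$ is bounded by the right-hand side of (4.8).

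The vector

$$v_x=\max\Big(\tilde u_x^-,\ \max_{z\rightsquigarrow x}\min(u_z,\tilde u_z^+)\Big)$$

is non-decreasing along arcs and lies between $\tilde u^-$ and $\tilde u^+$, so it is a solution. Summing the violations along the critical paths in (2.6) gives

$$\tilde u_x^--\omega_x\le u_x\le\tilde u_x^++\omega_x.$$

If $z\rightsquigarrow x$ and $\tilde u_z^+>\tilde u_x^-$, the connecting path is critical, so $u_z\le u_x+\omega_x$. Together, these estimates give $|u_x-v_x|\le\omega_x$. □

### 4.3 The Upper Bound

Let $k$ be larger than a suitable constant, and put $L=\lceil\log^2k\rceil$ and $H=L^{21}$.

**Proposition 4.5.** *Let $Q=Q_{H^5}(x_0)$ be regular. Suppose that distinct values of $\tilde f$ on $Q$ differ by at least $s$, where*

$$H^3/k\le s\le1,\qquad\theta\le s/H^7.$$

*Then $(u^k,\lambda^k)$ differs from a saddle point for $\tilde f$ by at most $H^6\theta+k^{-8}$ at every index within distance $2$ of $x_0$.*

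*Proof.* Fix $z\in Q_{H^4}(x_0)$. Let $d(x)$ be the least number of changes of cluster along a path from $z$ to $x$, and set

$$\varphi_x=\exp\Big(-H^{-2}\big[d(x)+\max(0,|x-z|-H^3)\big]\Big).$$

Lemma 4.1 applies with $\varepsilon=2H^{-2}$, and $\|\varphi\|^2\le CH^6$.

The weight is constant on each cluster contained in $Q_{H^3}(z)$. Outside these clusters, $d(x)\ge H^3/(8L^2)$. The indices touching that outer region thus have total squared weight at most $k^{-21}$. By Lemma 4.2, they contribute $\mathcal O(k^{-21})$ to every weighted sum below. All other indices are interior. For $w\ge0$, we also have

$$\langle w\rangle_i^2\le CL^4\langle w^2\rangle_i,\qquad\sum_i\varphi_i^2\langle w\rangle_i\le CL^4\sum_i\varphi_i^2w_i.$$

At step $j\ge1$, take $\hat\lambda=\Pi\lambda^j$ and let $\hat u$ be a solution that minimizes $V_j$. Denote the resulting value by $W_j$. Evaluate $V_{j+1}$, $g$ and $g'$ at iterate $j+1$ with this same reference pair, and put

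$$Z_j=R_j^2+\sum_i\varphi_i^2(g_i+g_i'),\qquad\zeta=\theta^2\|\varphi\|^2+k^{-20}.$$

Since $\Pi$ acts cluster by cluster, $W_{j+1}\le V_{j+1}+k^{-20}$.

We estimate the terms in (4.2). By (4.1) and the choice of $\hat u$, every solution $v$ satisfies $\|\varphi\bar u\|\le C(\|\varphi(u^{j+1}-v)\|+R_j)$. Apply (4.8) to this bound, and apply (4.6) to the edges between clusters. As $g$ and $g'$ are bounded, we obtain

$$\|\varphi\bar u\|^2+\|\varphi\bar\lambda\mathbf 1_{\mathcal C}\|^2\le H(Z_j+\zeta).\tag{4.9}$$

This estimate does not involve $s$.

At interior indices, $|\Pi\lambda^{j+1}-\Pi\lambda^j|_i\le\langle|\Delta\lambda|\rangle_i$. Together with (4.7), this gives

$$\theta\sum_i\varphi_i^2|\bar\lambda_i|\le\theta H\big(Z_j/s+\|\varphi\|R_j\big)+k^{-20}\le\frac2HZ_j+H^3\zeta.$$

Inserting this bound, (4.5) and (4.9) into (4.2), we find for large $H$ that

$$W_{j+1}\le W_j-cZ_j+CH^3\zeta.\tag{4.10}$$

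Now suppose that, from some step on, $|\lambda^j-\Pi\lambda^j|\le\eta$ on $Q_{H^3}(z)$, where $s\le\eta\le\eta_0:=2\max(1,\alpha)$. If $0\le t\le\eta$ and $t\le t_1+t_2$ with $t_1,t_2\ge0$, then $t^2\le2\eta t_1+t_2^2$. Applying this to the two terms in (4.7), and using (4.9), gives

$$W_{j+1}\le CH(\eta/s)(Z_j+\zeta).$$

With (4.10), it follows that

$$\Big(1+\frac{cs}{H\eta}\Big)W_{j+1}\le W_j+CH^3\zeta.$$

We always have $W_j\le CH^6$. After $\lceil H^2/s\rceil$ further steps, and at all later times, we therefore get

$$W_j\le CH^6e^{-cH}+CH^4(\eta/s)\zeta\le H^{11}(\eta/s)\theta^2+k^{-18}.\tag{4.11}$$

The right-hand side is at most $\eta^2/H^3+k^{-18}$. Hence $|\lambda^j-\Pi\lambda^j|\le\eta/2$ at the pixel $z$ and at its edges.

The bound $\eta_0$ holds everywhere from the start. Apply the preceding argument at all admissible centres $z$. Each round replaces $\eta$ by $\max(\eta/2,s)$, takes $\lceil H^2/s\rceil$ steps, and reduces the radius of the box of validity by $H^3$. After at most $L$ rounds, $\eta=s$. One more round gives (4.11) with $\eta=s$ and $z=x_0$.

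In total, this uses fewer than $k$ steps and a radius below $H^4$. Thus $W_k\le H^{11}\theta^2+k^{-18}$, and (4.1) yields the claim. □

We can now prove the main result.

**Theorem 4.6.** *Consider the anisotropic problem (2.1) with rational $\alpha>0$ on a rectangle with sides at least $\ell$. Let $r>0$, let $M$ satisfy (2.2), and let $f$ satisfy (2.3). Then the iterates of (PADMM) satisfy*

$$\frac1N\,\mathbb E\big[E(u^k)-E_*(f)\big]\le\frac1N\,\mathbb E\,\mathfrak G(u^k,\lambda^k)\le\frac{C(\log k)^a}{k^2}\qquad\text{for all }k\ge2.$$

*Here $a$ is an absolute constant, and $C$ depends only on $\alpha,r,\kappa,\rho$.*

*Proof.* Assign each term of (2.4) to its pixel or to the first endpoint of its edge. Let $\mathfrak g$ be the sum of the terms assigned to $x_0$. By Lemma 4.2, $|\mathfrak g|\le C$, so we may assume that $k$ is large. Moreover, $\mathfrak g$ is a Lipschitz function of the nearby entries of $(u,\lambda,f)$ on bounded sets, and it vanishes at saddle points.

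Let $\delta_1\le\delta_2$ be the two smallest gaps between consecutive values of $f$ on $Q=Q_{H^5}(x_0)$. A union bound over pairs of pixels, and over pairs of distinct pairs, gives

$$\mathbb P(\delta_1<t)\le CH^{20}t,\qquad\mathbb P(\delta_2<t)\le CH^{40}t^2.$$

We distinguish three cases.

*Case (i): $Q$ is regular and $\delta_1\ge H^3/k$.* Proposition 4.5 with $I=\emptyset$ and $s=H^3/k$ gives $|\mathfrak g|\le Ck^{-8}$.

*Case (ii): $Q$ is regular, $\delta_1<H^3/k$ and $\delta_2\ge H^{10}/k$.* Let $I$ be the smallest gap and $s=H^{10}/k$. Proposition 4.5 gives $|\mathfrak g|\le CH^9/k$. This case has probability at most $CH^{23}/k$.

*Case (iii): all other outcomes.* By Lemma 4.3, their probability is at most $CH^{10}e^{-cL}+CH^{60}/k^2$.

Altogether, $\mathbb E|\mathfrak g|\le CH^{60}/k^2$. Summation over $x_0$ proves the theorem. □

## 5 Admissible Preconditioners and Sharpness

### 5.1 Admissible Preconditioners

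**Proposition 5.1.** *Condition (2.2) holds, with $\kappa$ independent of $\Omega$, for exact ADMM ($M=T$), for the Richardson preconditioner $M=\mu I$ with $\mu\ge9r$, and for any fixed number $n\ge1$ of symmetric red-black Gauss–Seidel sweeps.*

*Proof.* The first two cases follow from $rI\le T\le9rI$. Write $T=T_0-T_1-T_1^*$, where $T_0$ is diagonal and $T_1$ is strictly lower triangular in the red-black order. One sweep corresponds to $M_1=T+T_1T_0^{-1}T_1^*$, and Cauchy–Schwarz gives $T\le M_1\le T+4rI$.

For $n$ sweeps, $I-M_n^{-1}T=(I-M_1^{-1}T)^n$, so $T\le M_n\le M_1\le13rI$. The matrix $M_n^{-1}$ couples only pixels at distance $\mathcal O(n)$. In the series $M_n=r\sum_{j\ge0}(I-rM_n^{-1})^j$, the $j$-th power has norm at most $(12/13)^j$ and range $\mathcal O(nj)$. This gives the exponential decay. □

### 5.2 The Lower Bound

**Theorem 5.2.** *Let $\alpha,\Omega,r,M$ be as in Theorem 4.6. Let the $f_x\in[0,1]$ be independent, and suppose that each of their laws dominates $\beta>0$ times the uniform distribution on a common interval $I$. Then*

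$$\frac1N\,\mathbb E\,\mathfrak G(u^k,\lambda^k)\ge c\,\frac{\min(1/k,|I|)^2}{|I|}\qquad\text{for all }k\ge1,$$

*where $c>0$ depends only on $\alpha,r,\kappa,\beta$. In particular, under (2.3), the expected gap per pixel is at least $c/k^2$, with $c$ depending on $\alpha,r,\kappa,\rho$.*

*Proof.* We first show that $\lambda^k$ is $Ck$-Lipschitz in each $f_x$. Take two runs whose data differ by $\delta$ at one pixel. The identity (4.4) with $\varphi=1$ applies to their difference. By monotonicity of the subgradient, it gives

$$V^\circ_{j+1}\le V_j^\circ+2\delta\,(rV^\circ_{j+1})^{1/2}.$$

Since $V_0^\circ\le C\delta^2$, we get $(V_k^\circ)^{1/2}\le Ck\delta$.

Next, we split the gap into contributions of single pixels. Let $\mathbf e_x$ be the unit vector at $x$, and put

$$Y_x=\max_{d:\ f_x+d\in[0,1]}\big[E_*(f)-E_*(f+d\mathbf e_x)-\lambda_x^kd\big]\ge0.$$

For fixed $\lambda$, the value $E^d(\lambda)$ is affine in the data, with slopes $-\lambda_x$. Weak duality for the data $f+d\in[0,1]^\Omega$ therefore gives

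$$\mathfrak G(u^k,\lambda^k)\ge E_*(f)-E_*(f+d)-\sum_x\lambda^k_xd_x.$$

The energy is a sum of convex functions of differences, so it is jointly submodular in $(u,f)$. Hence $E_*$ is submodular, and

$$E_*(f+d)-E_*(f)\le\sum_x\big[E_*(f+d_x\mathbf e_x)-E_*(f)\big]$$

whenever all $d_x$ have the same sign. Treating the positive and the negative maximizers separately, we obtain $2\mathfrak G\ge\sum_xY_x$.

Let $x$ be a pixel whose four neighbours lie in its block $B$. With probability at least $(\beta/3)^{4\ell^2}$, all other values in $B$ lie in the middle third of $I$. Condition on this event and on all values except $f_x$. Let $\phi(t)$ be the minimal energy when $f_x=t$. This function is convex.

Write $m(F)=\min_S(\alpha|\partial S|+|S\triangle F|)$. By Lemma 2.1 and the coarea formula, $E_*(f)=\int_0^1m(\{f>t\})\,dt$. Therefore, apart from finitely many $t$,

$$\phi'(t)=m(F_t\cup\{x\})-m(F_t)\in\nu\mathbf Z,\qquad F_t=\{y\ne x:f_y>t\}.$$

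If $t$ lies above the middle third of $I$, then $F_t\cap B=\emptyset$. Every set $S\ni x$ then has energy greater than $m(F_t)+1$ for the data $F_t$. This follows from (3.1) if $|S\cap B|\ge2$, while for $S\cap B=\{x\}$ the excess is at least $1+4\alpha$. Hence $\phi'(t)>0$. By symmetry, $\phi'(t)<0$ below the middle third. So $\phi'$ jumps by at least $\nu$ at some point $t_0$ of the closed middle third.

When $f_x=t_0$, the number $-\lambda_x^k$ is either at least $\nu/2$ below $\phi'(t_0+)$ or at least $\nu/2$ above $\phi'(t_0-)$. By the Lipschitz bound, a margin of $\nu/4$ persists for $|f_x-t_0|\le c/k$. On the corresponding side of $t_0$, the choice $d=t_0-f_x$ gives $Y_x\ge\frac\nu4|f_x-t_0|$.

Integrating over an interval of length $\min(c/k,|I|/3)$ against the density $\beta/|I|$ gives the asserted bound for $\mathbb EY_x$. There are at least $N/(4\ell^2)$ blocks, which proves the first claim. Under (2.3), take $I=[0,1/\rho]$ and $\beta=\rho^{-2}$. □

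**Remark 5.3.** Pure salt-and-pepper noise does not suffice for Theorem 4.6. Draw the clean pixels independently and uniformly from an interval of length $1/k$, and apply salt-and-pepper noise of a fixed rate below one. Theorem 5.2 gives an expected gap of at least $c/k$ per pixel. By averaging, the same bound holds for some deterministic clean image, which depends on $k$.

**Remark 5.4.** The proof of Theorem 5.2 uses only that $|\lambda_i^k|\le c_i$ and that $\lambda^k_x$ is $\mathcal O(k)$-Lipschitz in $f_x$. No method with these two properties has a smaller order of the expected gap.

## 6 Conclusions

For anisotropic $L^1$-TV denoising with a rational parameter and data satisfying (2.3), the expected gap per pixel of the preconditioned ADMM is $k^{-2+o(1)}$, uniformly in the image size. The exponent is the same for an exact linear solve and for a single symmetric red-black Gauss–Seidel sweep. It is determined by the frequency of nearly equal grey values.

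Several questions remain open. The isotropic total variation lacks the level-set structure used here, and irrational parameters lack the quantization used in Lemmas 3.2 and 4.4. Theorem 3.5 is proved by contradiction, so the dependence of the constants on $\alpha$ and on the noise is not quantified. The exponent $a$ produced by the proof is large, and we do not know whether the logarithmic factor is needed at all. Finally, the lower bound concerns the primal-dual gap, and a matching bound for the primal energy alone has not been proved.
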